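# Finite Classes and Common Supertrees of the k-Piecewise Tree Congruence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two words with the same subwords of length at most $k$ have a common superword in their class, and every class is a singleton or infinite. The second property has also been stated for trees with the same pieces of depth $k$. We show that both fail for trees, and determine by how much. Fix a ranked alphabet of maximum rank $r\ge2$. The largest finite class has $2^{2^{\Theta(r^k)}}$ members. If $r\ge3$ or there are two binary symbols, the depth of agreement that guarantees a common supertree in the class is $2^{\Theta(r^k)}$. In contrast, over every fixed alphabet, two trees that agree up to a depth linear in $k$ are connected inside their class by insertions and deletions, and are equal if the class is finite.

## Contents

1. Introduction
2. Notation and Definitions
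3. Classes of the Piecewise Tree Congruence
   - 3.1 Lower Bounds
   - 3.2 Matching the Nodes of Two Trees
   - 3.3 Upper Bounds
   - 3.4 What Holds at Linear Depth
4. Conclusions and Future Work

References

## 1 Introduction

A method that learns from positive examples generalizes by treating certain objects as interchangeable, so its behaviour depends on the shape of its equivalence classes. For strings, a well understood choice is Simon's congruence [1], which identifies words having the same scattered subwords of length at most $k$. It was applied to inference in [4].

Two facts describe its classes. Any two equivalent words have a common superword in their class [1, Lemma 6]. It follows that every class is a singleton or is infinite [2], [3, Lemma 2.1]. The first fact is a key step in the proof of Simon's theorem, and both are used to compute the least $k$ that defines a finite language [3].

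López, Ruiz and García [5] extended the congruence to ranked trees, measuring pieces by their depth, and gave an inference algorithm for the resulting $k$-Piecewise Testable Tree Languages ($k$-PTTL). Among the properties of their congruence $\equiv_k$ they list, without proof, that every class is a singleton or is infinite.

Piecewise testable tree languages are also studied in [6, 7, 8], and common supertrees in regular tree languages in [9]. The closest result is due to Bojańczyk, Segoufin and Straubing [7, Lemma 4.6]. They show, for unranked forests, that agreement on sufficiently large pieces yields a common *piece* in the class. We know of no published bounds on finite classes of $\equiv_k$, or on the depth needed for a common supertree.

This work determines how much of the string theory survives. For a fixed alphabet of maximum rank $r\geq 2$ we prove the following.

1.- The property stated in [5] is false. The largest finite class has $2^{2^{\Theta(r^k)}}$ members.

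2.- Suppose that $r\ge3$ or that there are two binary symbols. The least $K$ for which $s\equiv_K t$ guarantees a common supertree in the $\equiv_k$-class is $2^{\Theta(r^k)}$, whereas $K=k$ suffices for strings. The same order is necessary and sufficient for a common piece, over every alphabet with $r\ge2$.

3.- Some $K=O(k)$ guarantees that $s$ can be turned into $t$ by insertions and deletions inside the $\equiv_k$-class, and that $s=t$ if this class is finite.

By the second result, the third cannot be obtained through a common piece, nor in general through a common supertree. The identification theorem of [5] does not use the refuted property.

Section 2 fixes the notation. Section 3 gives the constructions, then the matching upper bounds, and finally the linear theorem. Section 4 mentions the questions that remain open.

## 2 Notation and Definitions

Let $V$ be a finite ranked alphabet of maximum rank $r\ge1$, with a nonempty set $V_0$ of symbols of rank zero. A symbol allowed several ranks counts as several symbols. Asymptotic constants depend only on $V$.

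The root of a tree $t$ is $\lambda$, the $i$-th child of a node $v$ is $vi$, and the subtree at $v$ is $t/v$. A node $w$ is *under* $v$ if $v$ is a prefix of $w$, equality included. The closest common ancestor of $v$ and $w$ is $v\wedge w$. A leaf has depth zero. We write $N_k$ for the number of trees of depth at most $k$. For $r\ge2$ such a tree has fewer than $r^{k+1}$ nodes, so $N_k=2^{O(r^k)}$.

An *embedding* of $p$ in $t$ is a map $e:dom(p)\to dom(t)$ that preserves labels and sends each child $\xi i$ to a node under $e(\xi)i$. If one exists we write $p\preceq t$, and call $p$ a *piece* of $t$ and $t$ a *supertree* of $p$. Embeddings compose, are injective and preserve $\wedge$. Moreover, $e(\zeta)$ is under $e(\xi)i$ only if $\zeta$ is under $\xi i$. We put

$$P_k(t)=\{p\preceq t \mid depth(p)\le k\},\qquad s\sim_k t\iff P_k(s)=P_k(t).$$

A *context* $C$ is a tree with exactly one occurrence of a new leaf $\Box$, the hole. The definitions above apply to contexts too. We write $C[z]$ for substitution in the hole and $CD$ for $C[D]$. A *letter* is a context whose hole is a child of the root, and its *arguments* are the subtrees at the other children. A letter is *minimal* if all its arguments are leaves. Let $\mu\ge r$ be the number of minimal letters.

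An *insertion at* $\xi$ replaces $p/\xi$ with $c[p/\xi]$ for a minimal letter $c$. A *deletion* is the reverse operation. An embedding $e$ *skips at* a child $\xi i$ if $e(\xi i)\ne e(\xi)i$, and it skips at the root if $e(\lambda)\neq\lambda$.

In [5] a leaf of a piece may also carry a symbol of positive rank. The set $kPSub(t)$ consists of these extended pieces of depth exactly $k$, or of $t$ alone if $depth(t)<k$. Then $s\equiv_k t$ means $kPSub(s)=kPSub(t)$, and $L_k(\mathcal T)$ is the union of the classes that meet a sample $\mathcal T$.

We read Definition 3.1 of [5] as the embedding defined above. The worked examples in [5] list only embeddings that also preserve the labels of the children of each internal node. Our theorems do not address that narrower reading, although Example 3.2 below is valid for it.

We use the following properties.

**P1.-** Some embedding of $p$ in $t$ skips at $\xi$ if and only if some insertion at $\xi$ turns $p$ into a piece of $t$. For the direct implication, use the parent of $e(\xi)$ and a leaf under each of its other children. An embedding that skips nowhere forces $p=t$. Hence every supertree of $p$ is obtained from $p$ by insertions.

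**P2.-** An insertion increases the depth by at most one. So if $depth(t)\ge k$, each member of $P_k(t)$ embeds in a piece of $t$ of depth exactly $k$. Consequently a tree of depth less than $k$ is alone in its $\sim_k$-class.

**P3.-** A piece of $C[z]$ is either a piece of $C$ without the hole, or is $\alpha[p]$ for a context $\alpha\preceq C$ and some $p\preceq z$. So $P_k(C[z])$ is a monotone function of $P_k(C)$ and $P_k(z)$, and $\sim_k$ is a congruence on trees and contexts.

**P4.-** $s\sim_{k+1}t\ \Rightarrow\ s\equiv_k t\ \Rightarrow\ s\sim_k t$. The second implication follows from P2. For the first, use P2 for trees of depth less than $k$. Otherwise, complete each extended piece by attaching leaves to those of its leaves that have positive rank.

By P4 we may carry out all proofs with $\sim_k$.

**Lemma 2.1** *Given embeddings of $p_1,\dots,p_m$ in $t$, there is an embedding of a tree $p$ in $t$ through which they all factor, with*
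$$depth(p)+1\le\sum_i\,(depth(p_i)+1).$$

*Proof.* A nonempty set $X$ of nodes is the image of an embedding exactly when it is closed under $\wedge$ and every child of a node of $X$ has a node of $X$ under it. The depth of the embedded tree is $ht(X)-1$, where $ht(X)$ is the greatest number of nodes of $X$ on a branch. It suffices to enclose two images $X,Y$ in an image $Z$ with $ht(Z)\le ht(X)+ht(Y)$.

Close $X\cup Y$ under $\wedge$. At a new node $v$, the nodes of $X$ under $v$ lie under a single child, and those of $Y$ lie under a different single child. Hence no other new node is under $v$. Add one leaf under each remaining child of $v$. The resulting set $Z$ is an image.

A branch through no new node satisfies the bound. Above a new node $v$ there are at most $ht(X)-1$ nodes of $X$ and $ht(Y)-1$ nodes of $Y$. So a branch that leaves $v$ towards $X$ has at most $ht(X)+(ht(Y)-1)+1$ nodes of $Z$, and symmetrically for $Y$. Any other branch through $v$ has at most $(ht(X)-1)+(ht(Y)-1)+2$. $\square$

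We call $p$ a *join* of the $p_i$, and identify their nodes with nodes of $p$. To join with a single node $v$ means to join with a piece of depth at most one whose root is sent to $v$.

## 3 Classes of the Piecewise Tree Congruence

**Definition 3.1** For $k\ge1$:

- $Fin(k)$ is the greatest cardinality of a finite $\equiv_k$-class.
- $Max(k)$ is the greatest number of $\preceq$-maximal members of an $\equiv_k$-class.
- $Sup(k)$ is the least $K$ such that any trees $s\equiv_K t$ have a common supertree $u$ with $s\equiv_k u\equiv_k t$.
- $Com(k)$ is defined like $Sup(k)$, with a common piece in place of a common supertree.

The alphabet is *wide* if $r\ge3$ or it has two binary symbols.

For strings, $Fin(k)=Max(k)=1$ and $Sup(k)\le k$.

**Example 3.2** Consider
$$s=h(f(a,b),f(b,a)),\qquad t=h(f(b,a),f(a,b)).$$
For both trees, $1PSub$ consists of $f(a,b)$, $f(b,a)$ and all $h(x,y)$ with $x,y\in\{a,b,f\}$. In a tree with these pieces, $h$ occurs at the root only and no $f$ is below another $f$. The piece $h(f,f)$ then forces both children of the root to be labelled $f$. So the $\equiv_1$-class of $s$ is exactly $\{s,t\}$. It is finite, it is not a singleton, and it contains no common supertree of $s$ and $t$.

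### 3.1 Lower Bounds

Here $r\ge2$. Fix a symbol $g$ of rank $r$ and a leaf $a$.

For $d\ge3$, take the complete $g$-tree of depth $d-1$ with leaves $a$, and replace $\lfloor r^{d-1}/2\rfloor$ of its leaves with $g(a,\dots,a)$. We call the resulting trees *tags* of depth $d$. Their number is
$$M_d=\binom{r^{d-1}}{\lfloor r^{d-1}/2\rfloor}=2^{\Theta(r^d)}.$$
They all have the same size, so a tag embeds in no other tag and in no proper subtree of a tag.

For a tag $\tau$, a *$\tau$-node* is a node labelled $g$ whose first subtree has $\tau$ as a piece. Embeddings send $\tau$-nodes to $\tau$-nodes.

Put $G(x,y)=g(x,y,a,\dots,a)$. The *comb* with *teeth* $z_1,\dots,z_n$ is
$$\langle z_1,\dots,z_n\rangle=G(z_1,G(z_2,\dots G(z_n,a)\dots)).$$
The $n$ displayed nodes form its *spine*. A tree $p$ embeds in a comb exactly when it can be written
$$p=G(p_1,\dots G(p_j,p_{j+1})\dots),\qquad j\ge0,\tag{1}$$
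where $p_1,\dots,p_j$ embed in distinct teeth, in order, and $p_{j+1}$ is $a$ or embeds in a later tooth.

**Lemma 3.3** *Let $P_k(u)\subseteq P_k(t)$ and $depth(W)<k$. If some embedding of $W$ in $u$ skips at $\xi$, then so does some embedding of $W$ in $t$.*

*Proof.* Apply P1 in both directions. The tree obtained by the insertion has depth at most $k$. $\square$

**Theorem 3.4** *If $r\ge2$ and $k\ge11$, then $Fin(k)\ge2^{M-1}$, where $M=M_{k-8}$.*

*Proof.* Let $\tau_1,\dots,\tau_M$ be the tags of depth $k-8$. Let $x$ and $y$ be the combs with $k-2$ and $k-3$ teeth respectively, all equal to $a$. Every piece of $x$ other than $x$ is a piece of $y$, and no tag is a piece of $x$. For $z\in\{x,y\}^{M-1}$ put
$$T_z=\langle\tau_1,x,x,x,x,z_1,\ \tau_2,x,x,x,x,z_2,\ \dots,\ z_{M-1},\tau_M\rangle .$$
By P4 it suffices to show that these trees are $\sim_{k+1}$-equivalent and that their $\sim_k$-class is finite.

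*Equivalence.* Let $p\in P_{k+1}(T_z)$ be decomposed as in (1). The root of $p_h$ has depth at least $h-1$ in $p$, so $p_h=x$ implies $h\le4$. Suppose a tooth $z_i$ receives $p_h=x$. Then at most four of the $p_{h'}$ lie between $\tau_i$ and $\tau_{i+1}$, and we move them, in order, to the four fixed copies of $x$. Thus $p$ embeds in $T_{(y,\dots,y)}$, which is a piece of every $T_{z'}$.

*Finiteness.* Let $u\sim_kT_z$. It uses only the symbols $g$ and $a$. In $T_z$ the first subtree of any node has depth at most $k-2$. The same holds in $u$, for otherwise P2 gives a piece $G(p,a)$ with $depth(p)=k-1$.

The tree $T_z$ has exactly one $\tau_i$-node, and so has $u$. Indeed, two $\tau_i$-nodes of $u$, comparable or not, would give a piece of depth at most $k-6$ with two $\tau_i$-nodes.

Consider $W_i=\langle\tau_i,a,a,a,a,a,\tau_{i+1}\rangle$, which has depth $k-1$. Every embedding of $W_i$ in $T_z$ sends its spine onto the seven consecutive nodes from the $\tau_i$-node to the $\tau_{i+1}$-node. Outside the teeth, it can therefore skip only at the root, if $i>1$, and at the last leaf, if $i<M-1$. By Lemma 3.3 the same is true of embeddings of $W_i$ in $u$.

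Each $W_i$ embeds in $u$, and the images of $W_i$ and $W_{i+1}$ share the unique $\tau_{i+1}$-node. So $u$ is a comb with as many teeth as $T_z$, each of depth at most $k-2$. There are finitely many such combs. $\square$

The next construction uses the Thue–Morse recursion to hide a parity from all shallow pieces, in the spirit of the parity gadgets of [11]. Tags then prevent any insertion.

**Theorem 3.5** *Let $V$ be wide, $k\ge7$ and $n=M_{k-4}-2$. Then $Sup(k)\ge n$. If moreover $n>k$, then $Max(k)\ge2^{2^{n-k-1}}$.*

*Proof.* If $r\ge3$, put $H(x,y)=g(a,x,y,a,\dots,a)$. Otherwise put $H(x,y)=h(x,y)$ for a binary symbol $h\ne g$. Let $\tau_0,\tau_0',\tau_1,\dots,\tau_n$ be the tags of depth $k-4$.

The *trees of level 0* are $\langle\tau_0\rangle$ and $\langle\tau'_0\rangle$. For $1\le i\le n$, the *trees of level $i$* are the trees $G(\tau_i,H(x,y))$ with $x,y$ of level $i-1$. The root of $H(x,y)$ is never a $\tau$-node. So the $\tau$-nodes of these trees are exactly the roots of the displayed subtrees $G(\tau,\cdot)$.

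We claim that
$$T\text{ has level }n,\quad T\preceq u,\quad P_k(u)\subseteq P_k(T)\qquad\Longrightarrow\qquad u=T.\tag{2}$$

A *window* of level $i\geq1$ is a tree $W=G(\tau_i,H(\langle\tau\rangle,\langle\tau'\rangle))$, where $\tau,\tau'$ are tags used at level $i-1$. Its depth is $k-1$.

An embedding of $W$ in $T$ sends the root to the root $v$ of a subtree of level $i$. Exactly two subtrees of level $i-1$ lie under $v$, so their roots receive the roots of $\langle\tau\rangle$ and $\langle\tau'\rangle$. Each tag is sent onto a tag. Hence the embedding can skip only at the root, if $i<n$, and at the second children of the roots of $\langle\tau\rangle$ and $\langle\tau'\rangle$, if $i>1$. Call these nodes exceptional. By Lemma 3.3, an embedding of $W$ in $u$ can also skip only at exceptional nodes.

Every node of $T$ is the image of a non-exceptional node of some window. So an embedding of $T$ in $u$ skips nowhere, which proves (2).

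Now put $E_0=\langle\tau_0\rangle$, $O_0=\langle\tau_0'\rangle$ and
$$E_i=G(\tau_i,H(E_{i-1},O_{i-1})),\qquad O_i=G(\tau_i,H(O_{i-1},E_{i-1})).$$
Observe that
$$x\sim_jy\quad\Longrightarrow\quad H(x,y)\sim_{j+1}H(y,x).\tag{3}$$
Indeed, a piece that avoids the root embeds in both trees, and a piece that uses the root has subtrees of depth at most $j$ at its children.

Since $E_0\sim_0O_0$, we obtain $E_i\sim_iO_i$, while $E_i\ne O_i$. Thus $E_n\equiv_{n-1}O_n$. By (2), the only supertree of $E_n$ in its $\equiv_k$-class is $E_n$ itself. It has the same size as $O_n$, so it is not a supertree of $O_n$. Hence $Sup(k)\ge n$.

Finally, in a tree of level $n$ choose each of the $2^{n-k-1}$ subtrees of level $k+1$ to be $E_{k+1}$ or $O_{k+1}$. All the resulting trees are $\equiv_k$-equivalent, and by (2) each is maximal in their class. $\square$

**Theorem 3.6** *If $r\ge2$ and $k\ge4$, then $Com(k)\ge\lfloor M/2\rfloor-1$, where $M=M_{k-1}$.*

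*Proof.* Let $n=\lfloor M/2\rfloor$. Let $s$ be the comb whose teeth are $n$ consecutive blocks $\tau_1,\dots,\tau_M$ of tags of depth $k-1$. Let $t$ be the comb with $n$ blocks $\tau_M,\dots,\tau_1$. A piece of depth less than $n$ has at most $n$ parts in (1), and each part can be given its own block. So $s\sim_{n-1}t$, and hence $s\equiv_{n-2}t$.

A common piece $u\sim_ks$ contains every $\langle\tau_i\rangle$, so we may choose a $\tau_i$-node of $u$ for each $i$. These nodes are sent to both spines in the same order, which defines a permutation of $1,\dots,M$. By the embedding in $s$ it has at most $n-1$ descents. By the embedding in $t$ it has at most $n-1$ ascents. Then $M-1\le2n-2$, a contradiction. $\square$

### 3.2 Matching the Nodes of Two Trees

From here on $V$ is arbitrary unless stated otherwise. Fix $k\ge1$ and two trees $s,t$, and put
$$B=3r\mu(k+1).$$

**Definition 3.7** Nodes $v$ of $s$ and $w$ of $t$ form a *$j$-pair* if the following holds for every tree $q$ of depth at most $j$ and every node $\zeta$ of $q$. The tree $q$ embeds in $s$ with $\zeta$ sent under $v$ if and only if it embeds in $t$ with $\zeta$ sent under $w$.

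A $j$-pair satisfies $s/v\sim_jt/w$. The roots form a $j$-pair whenever $s\sim_jt$.

The next definition adapts the study of letters that can be appended to a word without changing its class [1, 10]. Iterated sets of letters also appear in the tree ideals of [8].

**Definition 3.8** For a context $C$, and $x$ a tree or $\Box$, let
$$\Gamma(C,x)=\{c\text{ a letter}\mid Cc[x]\sim_kC[x]\}.$$
Relative to such a set $\Gamma$, a *side tree* is an argument of a letter of $\Gamma$. A *core* is a tree that is neither a side tree nor of the form $c[z]$ with $c\in\Gamma$. A *reduction* of a tree is an expression of it as $\gamma[z]$, where $\gamma$ is a possibly empty product of letters of $\Gamma$ and $z$ is a side tree or a core.

Every tree has a reduction. The following properties hold.

**Q1.-** Replacing the arguments of a letter of $\Gamma$ with pieces of them gives a letter of $\Gamma$. In particular, pieces of side trees are side trees.

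**Q2.-** The arguments of a letter outside $\Gamma$ can be replaced with pieces of depth at most $k$ so that it stays outside $\Gamma$. To see this, embed a member of $P_k(Cc[x])\setminus P_k(C[x])$ and keep the part of each argument that is used, or a leaf if none is used.

**Q3.-** By P3, a product $\gamma$ of letters of $\Gamma(C,\Box)$ satisfies $C\gamma\sim_kC$. A product $\gamma$ of letters of $\Gamma(\Box,x)$ satisfies $\gamma[x]\sim_kx$.

**Lemma 3.9** *Let $(v,w)$ be a $j$-pair with $j\ge B$. Let $s/v=\gamma[s/v_1]$ and $t/w=\gamma'[t/w_1]$ be reductions relative to the same $\Gamma$. Then either $s/v_1$ and $t/w_1$ are both side trees, or both are cores and $(v_1,w_1)$ is a $(j-B)$-pair.*

*Proof.* Suppose that $z=s/v_1$ is a core. Apply Q2 to each letter read at the root of $z$, and to each letter that has $z$ as one argument and leaves as the others. This selects at most $r(r-1)+(r-1)\mu$ pieces of $z$. Join them with the root of $z$. We get a tree $p$ of depth less than $B$, embedded with its root at $v_1$. By Q1, $p$ is a core.

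Consider any embedding of $p$ in $t/w$. By Q1 its root cannot be sent into an argument of a letter of $\gamma'$, nor to the root of such a letter. So it is sent under $w_1$, and $t/w_1$ is not a side tree.

Now let $q$, of depth at most $j-B$, be embedded in $s$ with $\zeta$ under $v_1$. The join of $p$ and $q$ has depth at most $j$, so it embeds in $t$ with the root of $p$ under $w$. That node is then under $w_1$, and so is $\zeta$. Taking for $q$ a leaf shows that $t/w_1$ is a core. Exchanging $s$ and $t$ completes the proof. $\square$

**Lemma 3.10** *Let $(v,w)$ be a $j$-pair with $j\ge B$. Suppose that $s/v$ and $t/w$ are cores relative to $\Gamma(\Box,s/v)$. Then $v$ and $w$ have the same label, and every $(vi,wi)$ is a $(j-B)$-pair with $P_k(s/vi)\subsetneq P_k(s/v)$.*

*Proof.* No subtree at a child of $v$ or $w$ is $\sim_k$-equivalent to $s/v$, for the letter above it would belong to $\Gamma(\Box,s/v)$.

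For each child of $w$, choose a member of $P_k(s/v)$ that does not embed under that child. Join these pieces with $v$ to get a tree $p$ of depth less than $B$ rooted at $v$. The tree $p$ embeds in $t/w$, and every such embedding sends its root to $w$. So the labels agree.

Let $q$, of depth at most $j-B$, be embedded with $\zeta$ under $vi$. The join of $p$ and $q$ embeds in $t$ with the root of $p$ under $w$, hence at $w$. So $\zeta$ is sent under $wi$. The converse is symmetric. $\square$

Write $s=C[s/v]$. We call $v$ *essential* if $P_k(s)\not\subseteq P_k(C)$. This means that some member of $P_k(s)$ has no embedding that avoids the nodes under $v$.

**Lemma 3.11** *If the $\sim_k$-class of $s$ is finite and $v$ is not essential, then $depth(s/v)\le\mu k$.*

*Proof.* Otherwise a branch of $s/v$ has more than $\mu k$ internal nodes. Each of them yields a minimal letter, so $c^{k+1}[b]\preceq s/v$ for some minimal letter $c$ and leaf $b$.

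For $n>k$ we have $c^n[b]\sim_kc^{k+1}[b]$, and therefore $P_k(C[c^n[b]])\subseteq P_k(s)$. The reverse inclusion holds because $v$ is not essential. So the class is infinite. $\square$

### 3.3 Upper Bounds

**Theorem 3.12** *If $r\ge2$, then*
$$Fin(k)=2^{2^{\Theta(r^k)}},\qquad Com(k)=2^{\Theta(r^k)}.$$
*If $V$ is wide, then also*
$$Sup(k)=2^{\Theta(r^k)},\qquad Max(k)=2^{2^{2^{\Theta(r^k)}}}.$$
*All four upper bounds hold whenever $r\ge2$.*

*Proof.* The lower bounds are Theorems 3.4 to 3.6. We prove the upper bounds for $\sim_k$. They pass to $\equiv_k$ by P4, on replacing $k$ with $k+1$.

*Common supertrees.* We show by induction on $m=|P_k(s)|$ that $s\sim_{2Bm}t$ implies the existence of $u\succeq s,t$ with $u\sim_ks$. Take reductions $s=\gamma[s']$ and $t=\gamma'[t']$ relative to $\Gamma=\Gamma(\Box,s)$.

If $t'$ is an argument of some $c\in\Gamma$, take $u=\gamma'c[s]$.

Otherwise, by Lemma 3.9, $s'$ and $t'$ are cores whose roots form a $(2Bm-B)$-pair. They have a common supertree $u'\sim_ks'$, for one of two reasons.

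- If $P_k(s')\subsetneq P_k(s)$, the induction hypothesis applies to $s'$ and $t'$.
- If $s'\sim_ks$, Lemma 3.10 shows that the roots have the same label and that the induction hypothesis applies to each pair of children.

Put $u=\gamma\gamma'[u']$. It contains $s$ and $t$, and $u\sim_k\gamma[t]\sim_k\gamma[s]\sim_ks$. So depth $2BN_k$ always suffices.

*Common pieces.* A join of all members of $P_k(s)$ has depth less than $(k+1)N_k$ and is $\sim_k$-equivalent to $s$. It is a piece of every $t$ that agrees with $s$ up to that depth.

*Maximal members.* Suppose $s=CD[z]$ with $D\ne\Box$ and $D[z]\sim_kz$. Then all the trees $CD^n[z]$ are equivalent to $s$. So if $s$ is maximal in its class, or if the class is finite, the sets $P_k(s/v)$ strictly decrease along every branch. Hence $depth(s)<N_k$, and there are at most $2^{O(r^{N_k})}$ such trees.

*Finite classes.* Let $s$ have a finite class, and fix one embedding for each member of $P_k(s)$. The nodes used, together with their ancestors, number at most $N_k^2r^{k+1}$. Every other node lies under an unused child of one of these that is not essential. By Lemma 3.11, $s$ has at most $N_k^2\,r^{O(k)}=2^{O(r^k)}$ nodes. There are $2^{2^{O(r^k)}}$ trees of that size. $\square$

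### 3.4 What Holds at Linear Depth

The construction of a common supertree loses up to $2B$ in depth at each of up to $N_k$ steps. If deletions are allowed, we can stop at nodes that are not essential. At essential nodes, the depth already lost can be recovered. The next two lemmas make this precise.

**Lemma 3.13** *Let $q\preceq s$, and suppose that every embedding of $q$ in $s$ uses a node under $v$. Then there is one leaf of $q$ that every embedding sends under $v$.*

*Proof.* We use induction on $q$, for all $s$ and $v$. Every image of the root of $q$ is comparable with $v$. If all these images are under $v$, any leaf will do.

Otherwise let $v'$ be the highest image of the root, and let $v'i$ be its child towards $v$. Every embedding of $q/i$ in $s/v'i$ uses a node under $v$, since otherwise we could build an embedding of $q$ that does not. By induction, some leaf of $q/i$ is sent under $v$ by all these embeddings. Finally, every embedding of $q$ has its root at $v'$ or under $v'i$, so it sends $q/i$ into $s/v'i$. $\square$

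**Lemma 3.14** *Let $s\sim_{6B}t$ and $s=C[s/v]$. Suppose that $v$ is essential, that $s/v$ is a core relative to $\Gamma(C,\Box)$, and that $(v,w)$ is a $B$-pair. Then $(v,w')$ is a $4B$-pair for some node $w'$ comparable with $w$.*

*Proof.* We first find a tree $p$ of depth less than $B$ and a node $\xi$ of $p$ such that

$(*)$ every embedding of $p$ in $s$ sends $\xi$ under $v$, and some embedding sends it to $v$.

By Lemma 3.13 there are $q\in P_k(s)$ and a leaf $\ell$ of $q$ that is always sent under $v$. If $v$ is a leaf, take $(p,\xi)=(q,\ell)$.

Otherwise fix an embedding of $q$, and suppose that it sends $\ell$ under $vi$. The letter $c$ read at $v$ with its hole at $vi$ is not in $\Gamma(C,\Box)$. So there is $\alpha\in P_k(Cc)\setminus P_k(C)$. An embedding of $\alpha$ in $Cc$ gives a piece of $s$: if $\alpha$ has the hole, we put the image of $\ell$ in its place. Let $p$ be the join of this piece, $q$ and $v$, and let $\xi$ be the node sent to $v$. In $p$ the leaf $\ell$ is under $\xi i$, and no node of $\alpha$ other than the hole is under $\xi i$.

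Suppose an embedding $e$ of $p$ in $s$ does not send $\xi$ under $v$. Since $e(\ell)$ is under $v$, the node $v$ is under $e(\xi)i$. Hence $e$ sends no node of $\alpha$ under $v$, except the hole if there is one, which it does send under $v$. This embeds $\alpha$ in $C$, a contradiction. So $(*)$ holds.

Let $w'$ be the closest common ancestor of all the images of $\xi$ under embeddings of $p$ in $t$. One of these images is under $w$, because $(v,w)$ is a $B$-pair. So $w'$ is comparable with $w$. By $(*)$, $v$ is likewise the closest common ancestor of all the images of $\xi$ in $s$.

Let $q'$, of depth at most $4B$, be embedded in $t$ with $\zeta$ under $w'$. Choose embeddings $e_1,e_2$ of $p$ with $e_1(\xi)\wedge e_2(\xi)=w'$. Their join with $q'$ has depth at most $6B$, so it embeds in $s$. Both copies of $\xi$ are sent under $v$. Hence so is their closest common ancestor, and so is $\zeta$. The other direction is symmetric. $\square$

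**Theorem 3.15** *Let $V$ be any alphabet, $K=18r\mu(k+2)$ and $s\equiv_Kt$. Then:*

*(a) $s$ can be turned into $t$ by insertions and deletions without leaving its $\equiv_k$-class;*

*(b) if this class is finite, then $s=t$.*

*Proof.* By P4 it suffices to prove both assertions for the $\sim_k$-class under the hypothesis $s\sim_{6B}t$, and then replace $k$ with $k+1$.

Call a tree $z$ *admissible in $C$* if $C[z]\sim_ks$. Two trees are *linked in $C$* if they are the ends of a sequence of admissible trees in which consecutive members are $\preceq$-comparable. These notions depend only on the $\sim_k$-class of $C$. By P1, each step of such a sequence splits into insertions or deletions through admissible trees. The theorem therefore follows from this claim, applied to the roots.

*Claim.* Let $(v,w)$ be a $2B$-pair, $x=s/v$, $y=t/w$ and $s=C[x]$. Then $x$ and $y$ are linked in $C$. If the class of $s$ is finite, then $x=y$.

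We use induction on the size of $x$.

Suppose first that $v$ is not essential. Any leaf $b$ of $x$ is admissible and also occurs in $y$, so $x,b,y$ is a link. If the class is finite, then $depth(x)\le\mu k<2B$ by Lemma 3.11, and $x=y$ by P2.

Suppose now that $v$ is essential. We proceed in three steps.

*Step 1.* Take reductions $x=\gamma[x_1]$ and $y=\gamma'[y_1]$ relative to $\Gamma=\Gamma(C,\Box)$, with $x_1=s/v_1$ and $y_1=t/w_1$. If $x_1$ were an argument of some $c\in\Gamma$, we would have $s\preceq C\gamma c\sim_kC$, and $v$ would not be essential.

So by Lemma 3.9 both trees are cores and $(v_1,w_1)$ is a $B$-pair. As $C\gamma\sim_kC$, the trees $x_1$ and $y_1$ are admissible in $C$. They are linked to $x$ and $y$ respectively.

*Step 2.* The node $v_1$ is essential, and $\Gamma(C\gamma,\Box)=\Gamma$. Lemma 3.14 gives a $4B$-pair $(v_1,w_2)$ with $w_2$ comparable with $w_1$. The tree $y_2=t/w_2$ satisfies $y_2\sim_kx_1\sim_ky_1$, and one of $y_1,y_2$ is a subtree of the other. It remains to link $x_1$ to $y_2$.

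*Step 3.* Take reductions $x_1=\delta[x_3]$ and $y_2=\delta'[y_3]$ relative to $\Gamma'=\Gamma(\Box,x_1)$, with $x_3=s/v_3$ and $y_3=t/w_3$. If $y_3$ is an argument of some $c\in\Gamma'$, then $\delta'c[x_1]$ is an admissible supertree of both $x_1$ and $y_2$.

Otherwise $x_3$ and $y_3$ are cores and $(v_3,w_3)$ is a $3B$-pair. In the sequence
$$\delta[y_3]\ \preceq\ \delta\delta'[y_3]\ \succeq\ \delta'[y_3]=y_2$$
all the trees are $\sim_k$-equivalent to $x_1$. So it suffices to link $x_3$ to $y_3$ in $C\delta$, which is equivalent to the context $C\gamma\delta$ of $v_3$.

If $v_3\ne v$, this is the induction hypothesis. If $v_3=v$, then $x_3=x_1=x$. By Lemma 3.10, $v$ and $w_3$ have the same label and their children form $2B$-pairs. Using the induction hypothesis, we turn each $s/vi$ into $t/w_3i$, one after another. Each completed replacement preserves the $\sim_k$-class of the contexts of the remaining children, so their links stay valid.

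Finally, suppose that $v$ is essential and the class of $s$ is finite. Then $\Gamma$ and $\Gamma'$ are empty, because any of their letters could be repeated at will. Also $w_2=w_1$: otherwise the letters on the path between these nodes would belong to $\Gamma'$. Hence $v_3=v$ and $w_3=w$. The two nodes have the same label, and the subtrees at their children are equal by induction. So $x=y$. $\square$

**Corollary 3.16** *If $L_k(\mathcal T)$ is finite, then $L_K(\mathcal T)=\mathcal T$ for $K=18r\mu(k+2)$.*

The bound given in [5] for $L_K(\mathcal T)=\mathcal T$ requires $K$ to exceed the depth of the sample. For the samples of Theorem 3.4, that depth is doubly exponential in $k$.

**Example 3.17** The factor depending on the alphabet cannot be removed from part (b). Take two leaves $a,b$ and $m$ binary symbols, so that Theorem 3.15 gives $K=144m(k+2)$. Let $k\ge4$ and $n=m(k-1)$. Let $\sigma_1,\dots,\sigma_n$ list each binary symbol $k-1$ times. Put $E_0=a$, $O_0=b$ and
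$$E_i=\sigma_i(E_{i-1},O_{i-1}),\qquad O_i=\sigma_i(O_{i-1},E_{i-1}).$$
We have $E_1\sim_0O_1$, so (3) gives $E_n\sim_{n-1}O_n$, and hence $E_n\equiv_{n-2}O_n$.

No tree $\sim_k$-equivalent to $E_n$ has a branch with $k$ occurrences of one symbol. Its depth is therefore at most $n$, and the class of $E_n$ is finite. Thus part (b) requires $K\ge m(k-1)-1$. For these alphabets the optimal depth in (b) is $mk$ up to an absolute constant factor.

## 4 Conclusions and Future Work

From a single word, the smallest $k$-piecewise testable language generalizes either not at all or to infinitely many words. From a single tree, over any alphabet with $r\geq2$, it can generalize to a finite set of triply exponential size. Over wide alphabets, Simon's common superword lemma extends to trees only at a doubly exponential cost in depth, and this cost is optimal up to a constant factor in the exponent. At linear depth two statements remain true over every alphabet: equivalent trees are connected inside their class, and distinct equivalent trees have an infinite class.

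Two questions are left open. When the only symbol of rank at least two is a single binary symbol, we have the upper bound on $Sup(k)$ but no matching construction. We also do not know whether, at linear depth, a bounded number of alternations between insertions and deletions is always enough in Theorem 3.15.
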